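# Many-copy resource theory of unextendibility and the onset of infinite capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the free channels of the resource theory of $k$-unextendibility can do with many copies of a finite-dimensional state. Suppose that $\rho$ is $j$-extendible but not $(j+1)$-extendible, that $k\ge j$, and that $\log k=o(n)$. Then the states reachable from $n$ copies of $\rho$ are, up to an exponentially small error, exactly the $j$-extendible states of all dimensions. In particular, for fixed $k$, the quantum capacity assisted by $k$-extendible channels is zero for antidegradable channels and infinite for all others. We then study the largest $k$ for which $n$ copies yield unlimited entanglement at a fixed error. If $\rho$ is not two-extendible, this threshold grows exponentially, at a rate between the PPT distillable entanglement and the regularized relative entropy of entanglement. The upper value is exact for every state once each copy is accompanied by $3\log d_B$ or more ebits. Without added ebits, we find the threshold to second order for the qubit erasure channel with $0<p<1/2$ and the qubit depolarizing channel with $0<p\le 1/6$. For these channels, the $k$-extendibility converse bound, optimized over $k$, improves on the known bound for two-way assistance by at most $O(\log n)$ qubits.

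## I. Introduction

A basic task in any resource theory is to convert many copies of one state into many copies of another. Kaur, Das, Wilde, and Winter introduced the resource theory of unextendibility [KDWW19, KDWW21], in which $k$-extendible channels take the place of local operations and one-way classical communication (1W-LOCC). They used it to bound the number of qubits that can be sent with $n$ uses of a channel, and for small $n$ their bounds improve considerably on those for two-way assistance [TBR16, WTB17].

The relative entropy monotones of this theory never exceed $\log k$. They therefore give no conversion rates, and the resulting converse bound says nothing unless $k$ is large enough. This could be a weakness of the monotones, or it could reflect the true power of the free channels. We ask the following question: *what can $k$-extendible channels make from $n$ copies of a state, and how large must $k$ be before the yield is finite?*

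For fixed or subexponential $k$, we give a complete answer. Only one integer survives in the limit of many copies, namely the largest $j\le k$ for which the state is $j$-extendible. Every $j$-extendible state can then be approximated, with an error independent of its dimension (Theorem 2). The optimal fidelity with a large maximally entangled state tends to $1/j$, and the assisted quantum capacity defined in [KDWW21] takes only the values $0$ and $\infty$. The effect is already visible at small sizes: a two-extendible channel can turn seven ebits into any number of ebits with fidelity $128/129$.

Next, let $k_\varepsilon(\rho^{\otimes n})$ be the largest $k$ for which the yield at error $\varepsilon\in(0,1)$ is infinite. This is also exactly the largest $k$ for which the converse bound of [KDWW21] is vacuous (Theorem 1). We prove three results about it.

1. If $\rho$ is not two-extendible, then $\log k_\varepsilon(\rho^{\otimes n})$ is at least the number of ebits distillable at error $\varepsilon-1/n$ by completely PPT-preserving channels, minus $O(\log n)$ (Theorem 4). Up to these corrections, no choice of $k$ lets the converse bound distinguish one-way from two-way communication for such a state.
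2. For every state $\rho_{AB}$ and every $q\ge d_B^3$, the threshold of $\rho\otimes\Phi_q$ grows at the exact rate $\log q+E_R^\infty(\rho)$ (Theorem 5). This gives the regularized relative entropy of entanglement $E_R^\infty$ an operational meaning in the resource theory of unextendibility.
3. For qubit erasure channels with $0<p<1/2$ and qubit depolarizing channels with $0<p\le1/6$, we determine $\log k_\varepsilon$ up to $O(\log n)$ (Theorem 6). The rates are $1-p$ and $1-h_2(p)$, respectively.

We leave open whether the rate equals $E_R^\infty(\rho)$ for every state that is not two-extendible.

Section II fixes notation and states the results that we use. Section III treats state conversion, and Section IV treats the threshold. Section V contains the examples. Section VI shows that the pretty strong converse of [KDWW21] is asymptotically tight, and Section VII concludes. Two norm estimates are proved in the appendices.

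*Note on related work:* Pankowski, Brandão, Horodecki, and Smith [PBHS13] studied a larger class of extendible maps, which need not preserve the trace and can distill even from product states. They raised the possibility that trace-preserving maps are weaker, and their numerics suggested letting $k$ grow with $n$. Our Lemma 1 is a trace-preserving, no-signaling version of their measure-and-prepare construction.

Unextendible entanglement gives finite bounds on exact and probabilistic distillation [WWW19]; our infinite yields require a nonzero error. The converse bound studied here also applies to secret key [SHPW25]. Fractional extendibility constrains local encoding and decoding [AS26], whereas only the integer index constrains our conversions.

De Finetti theorems for restricted measurements [BCY11] were recently extended to PPT measurements [JWX26], and squashed entanglement is now known to bound PPT distillation [Lam26]. These de Finetti theorems have additive error of order $\sqrt{(\log d)/k}$. We need error $o(1/k)$, which Theorem 3 provides for a suitable class of tests. Its proof adapts Pisier's Möbius inversion method [Pis00].

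## II. Preliminaries

### A. States, channels, and extendibility

All systems are finite-dimensional. We write $d_A$ for the dimension of $A$, $\|\cdot\|$ for the operator norm, and $h_2$ for the binary entropy. Logarithms are base two. The maximally entangled state of Schmidt rank $M$ is $\Phi_M$. Partial transposes satisfy
$$\|Z^{T_A}\|=\|Z^{T_B}\|,\qquad \|Z^{T_A}\|\le d_A\|Z\|,\qquad \|Z^{T_A}\|_1\le d_A\|Z\|_1 . \tag{1}$$

A state on $AB$ is $k$-extendible if it is the marginal of a state on $AB_1\cdots B_k$ that is invariant under permutations of the $B_i$. The set of these states is $\mathrm{EXT}_k$, so $\mathrm{EXT}_1$ contains all states. We write $\operatorname{ext}(\rho)$ for the largest $j$ with $\rho\in\mathrm{EXT}_j$. It is finite exactly when $\rho$ is entangled [DPS04].

For an operator $Z$ on $AB$, let $Z_i$ be its copy acting on $AB_i$, and put $S_k(Z):=\sum_{i=1}^kZ_i$. For $Z\ge0$, averaging over permutations gives
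$$\max_{\sigma\in \mathrm{EXT}_k}\operatorname{Tr}Z\sigma=\tfrac1k\|S_k(Z)\| .\tag{2}$$
The corresponding maximum over separable states is denoted by $h_{\rm sep}(Z)$.

A channel $\mathcal K_{AB\to A'B'}$ is $k$-extendible [KDWW21] if there is a channel $\mathcal M$ from $AB_1\cdots B_k$ to $A'B_1'\cdots B_k'$ that is covariant under permutations of the $k$ Bobs and satisfies
$$\operatorname{Tr}_{B_2'\cdots B_k'}\circ\,\mathcal M=\mathcal K\circ\operatorname{Tr}_{B_2\cdots B_k}.$$
Such a channel is also $j$-extendible for $j\le k$, as one sees by fixing $k-j$ inputs and discarding the corresponding outputs. It therefore maps $\mathrm{EXT}_j$ into $\mathrm{EXT}_j$ [KDWW21, Theorem 1].

### B. Divergences and communication tasks

Minimizing the relative entropy, the max-relative entropy, or the hypothesis testing divergence
$$D_h^\varepsilon(\rho\|\sigma)=-\log\min\{\operatorname{Tr}\Lambda\sigma:\ 0\le\Lambda\le I,\ \operatorname{Tr}\Lambda\rho\ge1-\varepsilon\}$$
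over $\sigma\in\mathrm{EXT}_k$ defines $E_k(\rho)$, $E_k^{\max}(\rho)$, and $E_k^\varepsilon(\rho)$, respectively. Minimizing over separable states defines $E_R(\rho)$ and $E_R^\varepsilon(\rho)$, and $E_R^\infty(\rho)=\lim_n\frac1nE_R(\rho^{\otimes n})$. Throughout, $\varepsilon\in(0,1)$. By the minimax theorem,
$$2^{-E_k^\varepsilon(\rho)}=\min_\Lambda \tfrac1k\|S_k(\Lambda)\|,\qquad 2^{-E_R^\varepsilon(\rho)}=\min_\Lambda h_{\rm sep}(\Lambda),\tag{3}$$
where $0\le\Lambda\le I$ and $\operatorname{Tr}\Lambda\rho\ge1-\varepsilon$.

Let $F_k(\rho,M)$ be the maximum of $\operatorname{Tr}\Phi_M\mathcal K(\rho)$ over $k$-extendible channels $\mathcal K$. The converse bound of [KDWW21] states that $F_k(\rho,M)\ge1-\varepsilon$ implies
$$\log M\le U_k^\varepsilon(\rho):=\log\frac{k-1}{k}-\log\Big(2^{-E_k^\varepsilon(\rho)}-\frac1k\Big).\tag{4}$$
We set $U_k^\varepsilon=\infty$ when $E_k^\varepsilon\ge\log k$.

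For a channel $\mathcal N$, we use the two capacities of [KDWW21]. Each is the supremum of $\frac1n\log M$ over protocols that produce $\Phi_M$ with fidelity at least $1-\varepsilon$ from $n$ channel uses. In $Q^{(k)}_{\rm I}(\mathcal N,n,\varepsilon)$, Alice encodes one share of $\Phi_M$ into the channel inputs, and one $k$-extendible channel is applied at the end. In $Q^{(k)}_{\rm II}(\mathcal N,n,\varepsilon)$, such channels are allowed before and after every use. The asymptotic capacity of the second model is $Q_{\rm II}^{(k)}(\mathcal N)$.

### C. Results used in the proofs

**(a)** The maximum of $\operatorname{Tr}\Phi_M\sigma$ over $\sigma\in\mathrm{EXT}_k$ is $f(M,k):=\frac1M+\frac1k-\frac1{Mk}$, and an isotropic state attains it [JV13].

**(b)** Let $M^\varepsilon_{\rm PPT}(\rho)$ be the largest $M$ such that a completely PPT-preserving channel turns $\rho$ into $\Phi_M$ with fidelity at least $1-\varepsilon$. These channels include two-way LOCC. For this $M$, there is a test $0\le\Lambda\le I$ with $\operatorname{Tr}\Lambda\rho\ge1-\varepsilon$ and $\|\Lambda^{T_B}\|\le1/M$ [Rai01]. The associated asymptotic rate is $D_{\rm PPT}(\rho)$.

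**(c)** The generalized quantum Stein's lemma states that $\frac1nE_R^\varepsilon(\rho^{\otimes n})\to E_R^\infty(\rho)$ for every $\varepsilon\in(0,1)$ [BP10, HY24, Lam24].

**(d)** If $\sigma_{AB}$ has a $k$-extension supported on the symmetric subspace of the $B_i$, then $(k\sigma_{AB}+\sigma_A\otimes I_B)/(k+d_B)$ is separable [NOP09]. Applying this to the symmetric purification of an arbitrary extension gives, for $Z\geq 0$,
$$\|S_k(Z)\|\le(k+d_B^2)\,h_{\rm sep}(Z).\tag{5}$$

## III. State conversion by $k$-extendible channels

### A. Routing channels and the one-shot yield

In all our protocols, the extension channel measures its input, selects a set of Bobs, and gives them shares of the target state.

**Lemma 1.** *Let $1\le j\le k$. Let $\{M_U\}$ be a permutation-covariant POVM on $AB_1\cdots B_k$, indexed by the sets $U\subseteq[k]$ with $|U|\le j$. Suppose that $\sum_{U\ni i}M_U=\Lambda_i$ for an operator $\Lambda$ on $AB$. Then, for every $\sigma_{A'B'}\in\mathrm{EXT}_j$, the channel*
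$$X\mapsto \operatorname{Tr}[\Lambda X]\,\sigma_{A'B'}+\operatorname{Tr}[(I-\Lambda)X]\,\sigma_{A'}\otimes\sigma_{B'}\tag{6}$$
*is $k$-extendible.*

**Proof.** Fix a symmetric $j$-extension of $\sigma$. The extension channel measures $\{M_U\}$. On outcome $U$, it prepares on $A'$ and $(B'_i)_{i\in U}$ the marginal of this extension with $|U|$ Bobs, and it prepares an independent copy of $\sigma_{B'}$ on every other output. This channel is permutation covariant. Its output on $A'B_1'$ is $\sigma$ if $1\in U$ and $\sigma_{A'}\otimes\sigma_{B'}$ otherwise. The event $1\in U$ has POVM element $\Lambda_1$, so the marginal channel is (6). ∎

Define
$$F_k(\rho):=\max\{\operatorname{Tr}\Lambda\rho:\ \Lambda\ge0,\ S_k(\Lambda)\le I\}.\tag{7}$$
This quantity is non-increasing in $k$, and $F_1=1$.

**Theorem 1.** *For every state $\rho$, every $k\ge2$, and every $M$,*
$$F_k(\rho)=\frac{2^{E_k^{\max}(\rho)}}{k},\qquad F_k(\rho)\le F_k(\rho,M)\le\Big(1+\frac{k-1}{M}\Big)F_k(\rho).\tag{8}$$
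*The following statements are equivalent:*

1. *$F_k(\rho)\ge1-\varepsilon$.*
2. *$F_k(\rho,M)\ge1-\varepsilon$ for all $M$.*
3. *$U_k^\varepsilon(\rho)=\infty$.*

**Proof.** The number $2^{E_k^{\max}(\rho)}$ is the minimum of $\operatorname{Tr}\Omega$ over operators $\Omega_{AB_1\cdots B_k}\ge0$ with $\frac1k\sum_i\Omega_{AB_i}\ge\rho$. This semidefinite program is strictly feasible. Its dual maximizes $\operatorname{Tr}Z\rho$ subject to $Z\ge0$ and $S_k(Z)\le kI$, which proves the equality.

For the lower bound, let $\Lambda$ be optimal in (7). Apply Lemma 1 with $j=1$, $\sigma=\Phi_M$, $M_{\{i\}}=\Lambda_i$, and $M_\emptyset=I-S_k(\Lambda)$.

For the upper bound, let $\mathcal K$ be $k$-extendible and put $Z=\mathcal K^\dagger(\Phi_M)$. Since $\mathcal K$ preserves $\mathrm{EXT}_k$, (2) and (a) give $\|S_k(Z)\|\le kf(M,k)=1+\frac{k-1}M$. Dividing $Z$ by this number makes it feasible in (7).

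Letting $M\to\infty$ in (8) shows that statements 1 and 2 are equivalent. By (3), statement 1 is equivalent to $E_k^\varepsilon(\rho)\ge\log k$, which is statement 3. ∎

For example, (a) gives $2^{E_k^{\max}(\Phi_q)}=1/f(q,k)$, so $F_k(\Phi_q)=q/(q+k-1)$. The example in the introduction has $k=2$ and $q=128$.

### B. Many copies

Testing a witness by local measurements on each copy is a standard technique (see, e.g., [Pia09, LW16]). In the next lemma we correct the resulting measurement so that it selects at most $j$ Bobs and still has exactly local marginals.

**Lemma 2.** *Let $\operatorname{ext}(\rho)=j<\infty$. There is a constant $c>0$, depending only on $\rho$, such that for all $n\ge1$ and $k\ge j$ there is a POVM on $A^nB_1^n\cdots B_k^n$ as in Lemma 1 with*
$$\operatorname{Tr}\Lambda\rho^{\otimes n}\ge1-4k^{j+1}e^{-cn},\qquad S_k(\Lambda)\le jI .\tag{9}$$

**Proof.** The set $\mathrm{EXT}_{j+1}$ is compact and convex, and it does not contain $\rho$. Hence there is a Hermitian $W$ with $\operatorname{Tr}W\rho=1$ and $\operatorname{Tr}W\sigma\le-1$ for all $\sigma\in\mathrm{EXT}_{j+1}$. Fix informationally complete POVMs $\{P_a\}$ on $A$ and $\{Q_b\}$ on $B$, and write $W=\sum_{a,b}w(a,b)P_a\otimes Q_b$ with $w$ real. Put $c=1/(2\max|w|^2)$ and $\eta=e^{-cn}$.

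Let all $k+1$ parties measure each of their $n$ systems, with outcomes $a_t$ and $b_{i,t}$. Say that Bob $i$ *passes* if $\sum_tw(a_t,b_{i,t})\ge0$. For $V\subseteq[k]$, let $G_V$ be the POVM element of the event that all Bobs in $V$ pass. It acts only on Alice and these Bobs. Hoeffding's inequality gives $\operatorname{Tr}G_{\{1\}}\rho^{\otimes n}\ge1-\eta$.

Now let $|V|=j+1$, take an arbitrary input state, and put $x_t=\frac1{j+1}\sum_{i\in V}w(a_t,b_{i,t})$. Condition on all outcomes before copy $t$. The average over $i\in V$ of the $AB_i$ marginals of copy $t$ is $(j+1)$-extendible, so $x_t$ has conditional mean at most $-1$. If all Bobs in $V$ pass, then $\sum_tx_t\ge0$. The Azuma–Hoeffding inequality therefore gives
$$G_V\le\eta I\qquad(|V|=j+1).\tag{10}$$

For $|U|\le j$, define
$$\widetilde M_U=\sum_{V\supseteq U,\ |V|\le j}(-1)^{|V\setminus U|}G_V .$$
Möbius inversion gives $\sum_U\widetilde M_U=I$ and $\sum_{U\ni i}\widetilde M_U=G_{\{i\}}$.

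To bound $\widetilde M_U$ from below, put $s=j-|U|$. Only outcomes in which all of $U$ pass contribute to it. If exactly $N$ further Bobs pass, the coefficient of the outcome is $1$ for $N=0$. For $N\ge1$ it is
$$\sum_{r\le s}(-1)^r\binom Nr=(-1)^s\binom{N-1}{s}\ge-\binom N{s+1}.$$
Together with (10), this gives
$$\widetilde M_U\ge-\sum_{V\supseteq U,\ |V|=j+1}G_V\ge-\nu_UI,\qquad \nu_U:=k^{j+1-|U|}\eta .$$

Let $\nu=\sum_U\nu_U\le e\,k^{j+1}\eta$. Then $M_U=(\widetilde M_U+\nu_UI)/(1+\nu)$ is a covariant POVM, and
$$\Lambda_i=\frac{G_{\{i\}}+\sum_{U\ni i}\nu_U I}{1+\nu}$$
acts only on $A^nB_i^n$. Finally, $\operatorname{Tr}\Lambda\rho^{\otimes n}\ge1-\eta-\nu$ and $S_k(\Lambda)=\sum_U|U|M_U\le jI$. ∎

Let $\delta_k(\rho\to\sigma)$ be the minimum of $\frac12\|\mathcal K(\rho)-\sigma\|_1$ over $k$-extendible channels. Let $\Delta_j(\sigma)$ be the minimum of $\frac12\|\tau-\sigma\|_1$ over $\tau\in\mathrm{EXT}_j$.

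**Theorem 2.** *Let $\operatorname{ext}(\rho)=j<\infty$, and let $c$ be as in Lemma 2. For all $n\ge1$, all $k\ge\max\{j,2\}$, and every state $\sigma$ of any finite dimension,*
$$\Delta_j(\sigma)\le\delta_k(\rho^{\otimes n}\to\sigma)\le\Delta_j(\sigma)+4k^{j+1}e^{-cn}.$$

**Proof.** The state $\rho^{\otimes n}$ is $j$-extendible, and so is its image under any $k$-extendible channel. This gives the lower bound. For the upper bound, apply Lemmas 1 and 2, taking as target a $j$-extendible state closest to $\sigma$. ∎

If $\operatorname{ext}(\rho)\ge k$, then $\rho$ is free and the reachable set is exactly $\mathrm{EXT}_k$. For fixed $k$, the bipartite states thus fall into $k$ classes, labeled by $\min\{\operatorname{ext}(\rho),k\}$. Conversion with vanishing error is possible at every rate if the label does not decrease. Otherwise, not even one copy of the target can be obtained.

**Corollary 1.** *Let $\operatorname{ext}(\rho)=j<\infty$, and let $k=k(n)\ge\max\{j,2\}$ satisfy $\log k=o(n)$. Then, as $n\to\infty$:*

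1. *$F_k(\rho^{\otimes n},M)\to f(M,j)$, uniformly in $M$.*
2. *$E_k(\rho^{\otimes n})$ and $E_k^{\max}(\rho^{\otimes n})$ both equal $\log(k/j)+o(1)$.*
3. *For every state $\sigma$ and every sequence $m_n\to\infty$,*
$$\delta_k(\rho^{\otimes n}\to\sigma^{\otimes m_n})\to\max\{0,\,1-\operatorname{ext}(\sigma)/j\}.$$

**Proof.** Statement 1 follows from Theorem 2 and (a).

If $\omega\in\mathrm{EXT}_j$, giving its extension to $j$ randomly chosen Bobs shows that
$$\tfrac jk\,\omega+\big(1-\tfrac jk\big)\,\omega_A\otimes\omega_B\in\mathrm{EXT}_k.\tag{11}$$
Hence $E_k\le E_k^{\max}\le\log(k/j)$. Conversely, the test in (9) accepts every $k$-extendible state with probability at most $j/k$. It rejects $\rho^{\otimes n}$ with an exponentially small probability $\xi$. Data processing gives $E_k(\rho^{\otimes n})\ge(1-\xi)\log(k/j)-h_2(\xi)$, which proves statement 2.

For statement 3, let $\ell=\operatorname{ext}(\sigma)$. If $\ell\ge j$, then $\Delta_j(\sigma^{\otimes m})=0$. If $\ell<j$, apply (9) and (11) to $\sigma$, with $(\ell,j)$ in place of $(j,k)$, to obtain $\Delta_j(\sigma^{\otimes m})\to1-\ell/j$. Theorem 2 completes the proof. ∎

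## IV. On the size of $k$ needed for a finite yield

**Definition 1 (Threshold).** *Let $k_\varepsilon(\rho)$ be the largest integer $k\ge1$ with $F_k(\rho)\ge1-\varepsilon$.*

By Theorem 1, the yield at error $\varepsilon$ is infinite exactly when $k\le k_\varepsilon(\rho)$. The threshold is finite, and it limits how good the converse bound (4) can be.

**Proposition 1.** *For every state $\rho$,*
$$\log k_\varepsilon(\rho)\le\inf_{k\ge2}U_k^\varepsilon(\rho)\le E_R^\varepsilon(\rho).$$

**Proof.** Separable states are $k$-extendible, so $E_k^\varepsilon\le E_R^\varepsilon$. Letting $k\to\infty$ in (4) gives the second inequality and shows that $k_\varepsilon$ is finite.

For $k\le k_\varepsilon$ we have $U_k^\varepsilon=\infty$. For $k>k_\varepsilon$, (4) and $E_k^\varepsilon\ge0$ give $U_k^\varepsilon\ge E_k^\varepsilon$. Moreover, $E_k^\varepsilon\ge E^\varepsilon_{k_\varepsilon}\ge\log k_\varepsilon$ by (3). ∎

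We now turn to lower bounds on $k_\varepsilon$.

### A. Bounds in terms of the partial transpose

We need tests with $\|S_k(\Lambda)\|\le1+o(1)$ for exponentially large $k$. The next theorem bounds this norm by three quantities, each involving at most two Bobs. It is proved in Appendix A.

**Theorem 3.** *Let $0\le\Lambda\le I$ and $\Lambda\le Y$ be operators on $AB$. Put $m=\lceil\log(2d_A^2d_B^2)\rceil$ and*
$$\gamma=\|Y^{T_B}\|,\qquad \zeta=\big\|Y_1^{1/2}\,(Y^{T_B})_2\,Y_1^{1/2}\big\|,\qquad \beta=\big\|Y_1^{1/2}Y_2^{1/2}\big\| .$$
*Then, for every $k$,*
$$\|S_k(\Lambda)\|\le1+2k\gamma+5m^2\sqrt{k\zeta}+12m^4\beta .\tag{12}$$

The quantities $\gamma,\zeta,\beta$ are multiplicative under tensor products, while $m$ grows only linearly with the number of copies.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and a state $\rho$ that is not two-extendible. Then*
$$\log k_\varepsilon(\rho^{\otimes n})\ge\log M_{\rm PPT}^{\varepsilon-1/n}(\rho^{\otimes n})-O(\log n).\tag{13}$$
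*Moreover, every limit point of $\frac1n\log k_\varepsilon(\rho^{\otimes n})$ is strictly positive and lies in $[D_{\rm PPT}(\rho),E_R^\infty(\rho)]$.*

**Proof.** We use a few copies to make $\beta$ small, and the rest to make $\gamma$ small.

Let $\ell=\lceil c^{-1}\ln(16n^8)\rceil$, and let $n$ be large. Lemma 2, with $j=1$ and $k=2$, gives a test $G$ on $\ell$ copies such that $G_1+G_2\le I$ and $\operatorname{Tr}G\rho^{\otimes\ell}\ge1-n^{-8}$. Let $P$ be the spectral projection of $G$ onto $[1-n^{-6},1]$. Markov's inequality gives $\operatorname{Tr}P\rho^{\otimes\ell}\ge1-n^{-2}$. Nonzero projections satisfy $\|P_1+P_2\|=1+\|P_1P_2\|$. Since $P\le G/(1-n^{-6})$, it follows that $\|P_1P_2\|\le2n^{-6}$.

Let $M=M_{\rm PPT}^{\varepsilon-1/n}(\rho^{\otimes n})$, and let $\Lambda$ be the test from (b). Define a test on $n-\ell$ copies by
$$\Lambda'=\operatorname{Tr}_{1,\dots,\ell}\big[\Lambda\,(\rho^{\otimes\ell}\otimes I)\big].$$
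It accepts $\rho^{\otimes(n-\ell)}$ with probability at least $1-\varepsilon+1/n$. By (1),
$$\|\Lambda'^{\,T_B}\|\le\|\rho^{T_B}\|_1^\ell/M\le d_A^\ell/M .$$

Apply Theorem 3 with both operators equal to $Y=P\otimes\Lambda'$. We have $\zeta\le\gamma\le d_A^{2\ell}/M$, $\beta\le2n^{-6}$, and $m=O(n)$. Take $k=\lfloor Mn^{-8}d_A^{-2\ell}\rfloor$; if $k<2$, then (13) is trivial. Otherwise (12) gives $\|S_k(Y)\|\le1+O(n^{-2})$, and so
$$F_k(\rho^{\otimes n})\ge\frac{(1-n^{-2})(1-\varepsilon+1/n)}{1+O(n^{-2})}\ge1-\varepsilon .$$
Since $\ell=O(\log n)$, this proves (13), and with it the lower bound $D_{\rm PPT}(\rho)$ on the limit points.

The upper bound follows from Proposition 1 and (c). Positivity follows from (9), which gives $F_k(\rho^{\otimes n})\ge1-4k^2e^{-cn}$. ∎

### B. The exact rate in the presence of ebits

The following lemma is proved in Appendix B.

**Lemma 3.** *Let $0\le\Lambda\le I$ act on $AB$, and let $1\le s<q$ be integers. With $\Phi_q$ shared across the same cut,*
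$$\|S_k(\Lambda\otimes\Phi_q)\|^{1/2}\le\sqrt{1+\frac{k}{qs}}+\sqrt{\frac{(k+d_B^2s^2)\,h_{\rm sep}(\Lambda)}{q}} .$$

**Theorem 5.** *Let $\rho_{AB}$ be any state with $d_B\ge2$, let $q\ge d_B^3$ be an integer, and let $\varepsilon\in(0,1)$. Then*
$$\lim_{n\to\infty}\frac1n\log k_\varepsilon\big((\rho\otimes\Phi_q)^{\otimes n}\big)=\log q+E_R^\infty(\rho).$$

**Proof.** Write $E=E_R^\infty(\rho)$, so that $E\le\log d_B$. The upper bound follows from Proposition 1, (c), and the subadditivity bound $E_R^\infty(\rho\otimes\Phi_q)\le E+\log q$.

By (3) and (c), there are tests $\Lambda$ with $\operatorname{Tr}\Lambda\rho^{\otimes n}\ge1-\varepsilon/2$ and $h:=h_{\rm sep}(\Lambda)=2^{-nE+o(n)}$. Fix a small $\delta>0$. Apply Lemma 3 to $\Lambda\otimes\Phi_{q^n}$ with
$$s=\lceil2^{n(E-\delta)}\rceil,\qquad k=\lfloor q^n2^{n(E-2\delta)}\rfloor .$$
The three error terms satisfy
$$\frac{k}{q^ns}\le2^{-n\delta},\qquad \frac{kh}{q^n}\le2^{-2n\delta+o(n)},\qquad \frac{d_B^{2n}s^2h}{q^n}\le\frac{s^2h}{d_B^{n}}\le\frac2{d_B^{n}}+2^{-2n\delta+o(n)} .$$
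Thus $\|S_k(\Lambda\otimes\Phi_{q^n})\|\le1+o(1)$, and $F_k((\rho\otimes\Phi_q)^{\otimes n})\ge1-\varepsilon$ for large $n$. Letting $\delta\to0$ completes the proof. ∎

In this setting, each copy of $\rho$ raises $\log k_\varepsilon$ by as much as $E_R^\infty(\rho)$ ebits do. This holds even if $\rho$ is PPT or two-extendible.

## V. Examples

Write $\Phi=\Phi_2$. The qubit depolarizing and erasure channels have the Choi states
$$\rho_{\mathcal D}=(1-p)\Phi+\tfrac p3(I-\Phi),\qquad \rho_{\mathcal E}=(1-p)\Phi+p\,\tfrac{I_A}2\otimes|e\rangle\!\langle e| .$$
Both channels can be simulated from their Choi states by one-way teleportation, so assisted communication over them reduces to assisted distillation [KDWW21]. Hence $Q^{(k)}_{\rm II}(\mathcal N,n,\varepsilon)=\infty$ exactly when $k\le k_\varepsilon(\rho^{\otimes n})$. Let $z_\varepsilon$ be the $\varepsilon$-quantile of the standard normal distribution.

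**Theorem 6.** *Fix $\varepsilon\in(0,1)$, and consider either of the following cases:*

- *$\rho=\rho_{\mathcal D}$ with $0<p\le\frac16$, $\ E=1-h_2(p)$, and $V=p(1-p)\big(\log\frac{1-p}p\big)^2$.*
- *$\rho=\rho_{\mathcal E}$ with $0<p<\frac12$, $\ E=1-p$, and $V=p(1-p)$.*

*Then each of $\log k_\varepsilon(\rho^{\otimes n})$, $\ \inf_kU_k^\varepsilon(\rho^{\otimes n})$, and $E_R^\varepsilon(\rho^{\otimes n})$ equals*
$$nE+\sqrt{nV}\,z_\varepsilon+O(\log n).\tag{14}$$

By Proposition 1, it suffices to bound $E_R^\varepsilon$ from above and $k_\varepsilon$ from below. For the upper bound, take the separable states
$$\sigma_{\mathcal D}=\tfrac12\Phi+\tfrac16(I-\Phi),\qquad \sigma_{\mathcal E}=\tfrac{1-p}2\big(|00\rangle\!\langle00|+|11\rangle\!\langle11|\big)+p\,\tfrac{I_A}2\otimes|e\rangle\!\langle e| .$$
In each case $\sigma$ commutes with $\rho$, and the log-likelihood ratio has mean $E$ and variance $V$. The classical second-order expansion of hypothesis testing [PPV10] shows that $D_h^\varepsilon(\rho^{\otimes n}\|\sigma^{\otimes n})$ has the form (14), as in [TBR16]. We now prove the two lower bounds.

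### A. Depolarizing channel

Put $y=2p\le\frac13$, $x=1-y$, and $X=yI+2x\Phi$. This is the likelihood ratio of $\rho_{\mathcal D}$ to $\sigma_{\mathcal D}$. Its partial transpose is $I-2x\Psi$, where $\Psi$ is the singlet, so $\|X^{T_B}\|=1$.

We first show that $\beta$ and $\zeta$, evaluated for $X$, are less than $1.27$. A unitary on $B_2$ takes $\Psi_2$ to the copy of $\Phi$ on $AB_2$. Call this copy $Q$, and call the copy on $AB_1$ $P$. Since $PQP=P/4$, the three-qubit space splits into the common kernel of $P$ and $Q$ and two blocks of dimension two. On the kernel, both norms equal $y$. On each block, $P$ and $Q$ have rank one and $\operatorname{Tr}PQ=\frac14$.

On such a block,
$$\|X_1^{1/2}X_2^{1/2}\|^2\le\operatorname{Tr}X_1X_2=2-x^2\le\tfrac{14}9<1.27^2 .$$
The operator $X_1^{1/2}(I-2xQ)X_1^{1/2}$ has characteristic polynomial
$$\chi(\lambda)=\lambda^2-(1+y^2)\lambda-y(2-y)(1-2y).$$
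Its roots have opposite signs and positive sum, so its norm is the positive root. That root is less than $1.27$, because
$$\chi(1.27)=0.3429-2y+3.73y^2-2y^3\ge0.3429-2y+3y^2\ge0.3429-\tfrac13>0 .$$

By the Berry–Esseen theorem, we can choose $L$ with $\log L=nE+\sqrt{nV}z_\varepsilon-O(1)$ such that the spectral projection $\Lambda$ of $X^{\otimes n}$ onto $[L,\infty)$ satisfies $\operatorname{Tr}\Lambda\rho^{\otimes n}\ge1-\varepsilon+n^{-1/2}$. Apply Theorem 3 with $Y=X^{\otimes n}/L$ and $k=\lfloor L/n\rfloor$. Multiplicativity gives
$$k\gamma\le\frac1n,\qquad k\zeta\le\frac{1.27^n}{L},\qquad\beta\le\frac{1.27^n}{L} .$$
Since $2^E\ge2^{1-h_2(1/6)}=5^{5/6}/3>1.27$, the last two quantities are exponentially small. Thus $\|S_k(\Lambda)\|\le1+3/n$ for large $n$, and $F_k(\rho^{\otimes n})\ge1-\varepsilon$. This proves the first case.

### B. Erasure channel

For $p<1/2$, the erasure channel has positive quantum capacity $1-2p$ [BDS97], so $\rho_{\mathcal E}$ is not two-extendible. With two-way communication, Bob can announce the erased positions, which leaves a binomially distributed number of perfect ebits. The Berry–Esseen theorem gives
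$$\log M^{\varepsilon-1/n}_{\rm PPT}(\rho_{\mathcal E}^{\otimes n})\ge n(1-p)+\sqrt{np(1-p)}\,z_\varepsilon-O(1).$$
Theorem 4 now gives the lower bound, which completes the proof of Theorem 6. ∎

**Remark 1.** For the erasure channel, the best bound of the form (4) has rate $1-p$, although the one-way capacity is $1-2p$. This is consistent with the large improvements found in [KDWW21] for small $n$, because the constant in $O(\log n)$ depends on $p$ and $\varepsilon$. The sufficient condition for a non-trivial bound given there is governed by the mutual information $2(1-p)$, which is twice the true threshold rate.

## VI. Tightness of the pretty strong converse

**Corollary 2.** *Fix $k\ge2$ and a channel $\mathcal N$ with Choi state $\rho$, and let $j=\min\{k,\operatorname{ext}(\rho)\}$.*

1. *If $\varepsilon>1-1/j$, then $Q_{\rm I}^{(k)}(\mathcal N,n,\varepsilon)=Q_{\rm II}^{(k)}(\mathcal N,n,\varepsilon)=\infty$ for all large $n$.*
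2. *If $\varepsilon<1-1/j$, then every protocol for $Q_{\rm II}^{(k)}$ has $M\le\big(1-\frac{j}{j-1}\varepsilon\big)^{-1}$. Every integer $M$ strictly below this value is achieved for all large $n$.*

*In particular, $Q^{(k)}_{\rm II}(\mathcal N)=0$ if $\mathcal N$ is antidegradable, and $Q^{(k)}_{\rm II}(\mathcal N)=\infty$ otherwise.*

**Proof.** Every output of $\mathcal N$ arises from $\rho$ by a completely positive map on the reference system, so it is $j$-extendible. The assisting channels are $j$-extendible too. The upper bound in statement 2 is therefore the pretty strong converse [KDWW21, Corollary 3].

For achievability, Alice uses the channel to establish $\rho^{\otimes n}$. She can do so in the model of $Q_{\rm I}^{(k)}$ as well, whenever $M$ is a multiple of $d_A^n$. By Corollary 1, the optimal fidelity then tends to $f(M,j)$ uniformly in $M$. (If $\operatorname{ext}(\rho)\ge k$, a free state already has this fidelity.) Statement 1 follows from $f(M,j)\ge1/j$. In statement 2, the strict inequality on $M$ is equivalent to $f(M,j)>1-\varepsilon$.

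Finally, $\mathcal N$ is antidegradable exactly when $\rho$ is two-extendible [Myh10]. ∎

## VII. Conclusions

The ceiling of $\log k$ on the unextendible divergences reflects the actual power of $k$-extendible channels. For fixed $k$, many copies of a state are characterized by a single integer, and many copies of any state that is not two-extendible approximate every state. For such a resource, the yield becomes finite only when $k$ is exponential in the number of copies. We identified the exponent as the regularized relative entropy of entanglement for states accompanied by enough ebits, and for the erasure and depolarizing channels in the ranges of Theorem 6.

The main open question is whether this identification holds for every state that is not two-extendible. We have not settled it even for the depolarizing channel with $1/6<p<1/4$. It would also be interesting to determine the finite rates just above the threshold, and how they approach the one-way rate as $k$ increases further.

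## Appendix A: Proof of Theorem 3

For $Y\ge0$ on $AB$, define a Hermitian block matrix and its row norm by
$$O_Y=\sum_{i\ne l}|i\rangle\!\langle l|\otimes Y_i^{1/2}Y_l^{1/2},\qquad r_Y^2=\Big\|\sum_{l=2}^kY_1^{1/2}Y_lY_1^{1/2}\Big\| .$$
Let $R=(Y_1^{1/2},\dots,Y_k^{1/2})$. Then $RR^\dagger=S_k(Y)$ and $R^\dagger R=\bigoplus_iY_i+O_Y$, so
$$\|S_k(Y)\|\le\|Y\|+\|O_Y\| .\tag{A1}$$

**Lemma 4.** *For every integer $m\ge\log(2d_A^2)$,*
$$\|O_Y\|\le\max\{2k\|Y^{T_B}\|,\ 3m^2r_Y\}.$$

**Proof.** Write $O=O_Y$, $r=r_Y$, $\gamma=\|Y^{T_B}\|$, and $\Pi_i=|i\rangle\!\langle i|\otimes I$. We may assume that $\|O\|>3m^2r$. Expand
$$O^m=\sum_{i_0,\dots,i_m}\Pi_{i_m}O\,\Pi_{i_{m-1}}\cdots O\,\Pi_{i_0},\tag{A2}$$
and let $D$ be the part of this sum in which all indices are distinct.

*Distinct indices.* The matrix entries of $Y_i$ with respect to $A$ act on $B_i$, so entries belonging to different Bobs commute. For distinct indices, this implies
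$$(Y_{l_1}\cdots Y_{l_t})^{T_A}=Y_{l_t}^{T_A}\cdots Y_{l_1}^{T_A}.$$
By (1), $\|Y_{l_1}\cdots Y_{l_t}\|\le d_A\gamma^t$. Each block entry of $D$ is a sum of at most $k^{m-1}$ terms $Y_{i_m}^{1/2}Y_{i_{m-1}}\cdots Y_{i_1}Y_{i_0}^{1/2}$. Each term has norm at most $\|Y\|d_A\gamma^{m-1}\le d_A^2\gamma^m$. Since $D$ is a $k\times k$ block matrix,
$$\|D\|\le d_A^2(k\gamma)^m .\tag{A3}$$

*Repeated indices.* For a partition $\pi$ of $\{0,\dots,m\}$, let $\Sigma_\pi$ be the sum (A2) restricted to sequences that are constant on each block of $\pi$. Different blocks may carry the same index. Möbius inversion on the partition lattice gives
$$D=\sum_\pi\mu(\pi)\Sigma_\pi,\qquad\mu(\pi)=\prod_{b\in\pi}(-1)^{|b|-1}(|b|-1)!\,.$$
The partition into singletons contributes $O^m$.

To bound $\Sigma_\pi$, give each non-singleton block $b$ its own register $\mathbb C^k$, and define the isometry $C_b=\sum_i\Pi_i\otimes|i\rangle_b$. In (A2), remove the sum and replace the projection at each position by:

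- the identity, if the position is a singleton;
- $C_b$, if it is the smallest element of a non-singleton block $b$;
- $C_b^\dagger$, if it is the largest element of such a block;
- $C_bC_b^\dagger$, if it is any other element of $b$.

With identities understood on the other registers, the resulting product is $\Sigma_\pi$.

There are $m+1-|\pi|$ positions that are not the smallest in their block. At each of them, $C_b^\dagger$ stands immediately to the left of a factor $O$, and
$$\|C_b^\dagger(O\otimes I)\|^2=\Big\|\sum_i\Pi_iO^2\Pi_i\Big\|=r^2 .$$
With $u=r/\|O\|<1/(3m^2)$, it follows that $\|\Sigma_\pi\|\le\|O\|^mu^{m+1-|\pi|}$.

The number $|\mu(\pi)|$ counts the permutations whose cycles are the blocks of $\pi$. Therefore
$$\sum_\pi|\mu(\pi)|\,u^{m+1-|\pi|}=\prod_{t=1}^m(1+tu)\le e^{m^2u}<\tfrac32 .$$
Thus $\|D-O^m\|\le\frac12\|O\|^m$. Since $O$ is Hermitian, $\|O\|^m\le2\|D\|$. By (A3), $\|O\|\le(2d_A^2)^{1/m}k\gamma\le2k\gamma$. ∎

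**Proof of Theorem 3.** The case $k=1$ is trivial, so let $k\ge2$. Since $\Lambda\le Y$, there is a contraction $K$ with $\Lambda^{1/2}=KY^{1/2}$. Then $O_\Lambda=(\bigoplus_iK_i)\,O_Y\,(\bigoplus_iK_i)^\dagger$. By (A1) and Lemma 4,
$$\|S_k(\Lambda)\|\le1+\|O_Y\|\le1+2k\gamma+3m^2r_Y .\tag{A4}$$

It remains to bound $r_Y$. Regard $Z=Y_1^{1/2}Y_2Y_1^{1/2}$ as a bipartite operator across $AB_1:B_2$. Its first system has dimension $d_Ad_B$, so Lemma 4 applies to it with the same $m$ and with $k-1$ Bobs. We have
$$\|Z\|=\beta^2,\qquad\|Z^{T_{B_2}}\|=\zeta,\qquad\|S_{k-1}(Z)\|=r_Y^2,\qquad r_Z^2\le\|Z\|\,\|S_{k-1}(Z)\|=\beta^2r_Y^2 .$$
Hence (A1) and Lemma 4 give
$$r_Y^2\le\beta^2+\max\{2k\zeta,\ 3m^2\beta r_Y\}.$$
In either case, $r_Y\le\sqrt{2k\zeta}+4m^2\beta$. Substituting into (A4) proves (12). ∎

## Appendix B: Exploiting the symmetry of ebits

**Proof of Lemma 3.** Let $\Phi_q$ act on $A'B'$, and put $S=S_k(\Lambda\otimes\Phi_q)$. This operator commutes with $\overline U\otimes U^{\otimes k}$ on $A'B_1'\cdots B_k'$ for all $U\in\mathrm U(q)$. The generators of this representation are
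$$G_{ab}=N_{ab}-|b\rangle\!\langle a|_{A'},\qquad N_{ab}=\sum_i|a\rangle\!\langle b|_{B_i'} .$$
The top eigenspace of $S$ therefore contains a unit highest-weight vector $\psi$, with weight $\nu_1\ge\dots\ge\nu_q$. Since $\sum_{a\le s+1}G_{aa}\le kI$, we have $\nu_{s+1}\le k/s$.

Put $H=\{1,\dots,s\}$ and $L=\{s+1,\dots,q\}$. For $J\in\{H,L\}$, let $|\Gamma^J\rangle=\sum_{a\in J}|aa\rangle$ and $\Gamma^J=|\Gamma^J\rangle\!\langle\Gamma^J|$. Then
$$q\|S\|=\sum_i\big\|\Lambda_i^{1/2}\big(\langle\Gamma^H|_i+\langle\Gamma^L|_i\big)\psi\big\|^2 .$$
The triangle inequality and $\Lambda\le I$ give
$$\sqrt{q\|S\|}\le\|S_k(\Lambda\otimes\Gamma^H)\|^{1/2}+\langle\psi|S_k(\Gamma^L)|\psi\rangle^{1/2}.\tag{B1}$$

*The first term.* Take unit vectors $\alpha=\sum_a\alpha_a\otimes|a\rangle$ on $AA'$ and $\varphi=\sum_a\varphi_a\otimes|a\rangle$ on $BB'$. Then
$$\Big\|\Lambda^{1/2}\sum_{a\in H}\alpha_a\otimes\varphi_a\Big\|\le\sqrt{h_{\rm sep}(\Lambda)}\sum_a\|\alpha_a\|\|\varphi_a\|\le\sqrt{h_{\rm sep}(\Lambda)},$$
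so $h_{\rm sep}(\Lambda\otimes\Gamma^H)\le h_{\rm sep}(\Lambda)$. The operator $S_k(\Lambda\otimes\Gamma^H)$ is block diagonal according to which systems $B_i'$ lie in the span of $H$. Each block involves at most $k$ Bobs, each of dimension $d_Bs$. By (5),
$$\|S_k(\Lambda\otimes\Gamma^H)\|\le(k+d_B^2s^2)\,h_{\rm sep}(\Lambda).\tag{B2}$$

*The second term.* Let $\ell=q-s$, and let $\mathrm U(\ell)$ act on the span of $L$. The operator
$$R:=S_k(\Gamma^L)=\sum_{a,b\in L}|a\rangle\!\langle b|_{A'}\otimes N_{ab}$$
vanishes when $A'$ lies in the span of $H$. We may therefore replace $\psi$ by its projection $\psi'$ onto the sector in which $A'$ lies in the span of $L$. This projection commutes with $\mathrm U(\ell)$. Hence $\psi'$ is zero or a highest-weight vector for $\mathrm U(\ell)$, of weight $\nu'=(\nu_{s+1},\dots,\nu_q)$.

On this sector,
$$\sum_{a,b\in L}G_{ab}G_{ba}=\sum_{a,b\in L}N_{ab}N_{ba}+\ell-2R .\tag{B3}$$
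The quadratic Casimir operator of $\mathrm U(\ell)$ acts on the irreducible representation $V_\lambda$ as $\sum_{a=1}^{\ell}\lambda_a(\lambda_a+\ell+1-2a)$. Decompose $B_1'\cdots B_k'$ into such representations. Each product $\overline{\mathbb C^\ell}\otimes V_\lambda$ is a direct sum of representations $V_{\lambda-e_a}$, and (B3) shows that $R$ acts on $V_{\lambda-e_a}$ as the scalar $\lambda_a+\ell-a$.

The vector $\psi'$ is supported on the summands with $\lambda-e_a=\nu'$. On these, the scalar is $\nu'_a+1+\ell-a\le\nu_{s+1}+\ell$. Therefore
$$\langle\psi|R|\psi\rangle\le\frac ks+q .\tag{B4}$$
Substituting (B2) and (B4) into (B1) and dividing by $\sqrt q$ proves the lemma. ∎
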